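\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand\A{{\mathcal A}}
\newcommand\I{{\mathcal I}}
\newcommand\K{{\mathcal K}}
\newcommand\V{{\mathcal V}}
\newcommand\R{{\mathbb R}}
\newcommand\E{{\mathbb E}}
\newcommand\Pb{{\mathbb P}}
\newcommand\trel{t_{\mathrm{rel}}}
\newcommand\dtv{d_{\mathrm{TV}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Relaxation Time of Stochastic Bipartite Matching Models\\
via the Curvature of the Normalization Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the bipartite matching model in which customers and servers with independent random classes arrive in pairs and are matched first-come-first-matched. Its equilibrium is known in product form, and we ask how long it takes to get there. Let $n$ be the number of classes, $\theta$ the inverse of the smallest arrival probability, and $\kappa$ the largest second derivative of the logarithm of the normalization constant with respect to the arrival probabilities, in the Fisher metric. For every connected compatibility graph and all stable arrival probabilities, the relaxation time, defined through the strong mixing coefficient, lies between $c\kappa-C\theta\log^2 n$ and $C\max(\kappa,\theta)\log n$, where $c$ and $C$ are universal constants. When $\kappa\ge C\theta\log^2n$, the normalization constant therefore determines the relaxation time up to a factor of order $\log n$, and up to a universal factor on trees. We also show that a system started empty is close to equilibrium in total variation after $C\max(\kappa,\theta)\sqrt{n\log n}$ slots.
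\end{abstract}

\section{Introduction}

In a stochastic matching model, items wait until they can leave with a partner whose class is compatible with their own. The bipartite model of Caldentey, Kaplan and Weiss~\cite{CKW}, motivated by waiting lists for public housing, receives one customer and one server per time slot and gives priority to the oldest compatible item. Its equilibrium is well understood. Adan and Weiss~\cite{AW} found the stability conditions and the matching rates, and Adan, Bu\v si\'c, Mairesse and Weiss~\cite{ABMW} obtained the stationary distribution of the queues. Comte and Dorsman~\cite{CD} then derived recursions for the normalization constant, the waiting probabilities and the mean waiting times.

These formulas describe a waiting list only over periods that are long enough for it to forget its initial state. The same time scale governs the accuracy of simulation, which is used in~\cite{CD} for validation and is the usual alternative when there are too many classes for the recursions. In general, a stationary distribution says little about this time scale. Here, moreover, the Markov chain is not reversible, and its states are words of unbounded length.

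We show that the time scale can nevertheless be read from the normalization constant $Z$ computed in~\cite{CD}. Let $\kappa$ be the largest curvature of $\log Z$ as a function of the arrival probabilities, $n$ the number of classes, and $\theta$ the mean time between two arrivals of the rarest class. For every stable model on a connected graph, the time $\trel$ after which events of the stationary chain decorrelate satisfies
\begin{equation}\label{eq:main}
c\,\kappa-C\,\theta\log^2 n\;\le\;\trel\;\le\;C\max(\kappa,\theta)\log n .
\end{equation}
The constants are universal. In particular, they depend neither on the degrees in the graph nor on the distance to instability. On a tree, $\kappa$ is essentially the relaxation time of a random walk whose conductances are the squared matching rates. We also give an upper bound on the time to equilibrium from the empty state.

Section~\ref{sec:model} defines the model and the quantities in~\eqref{eq:main}. In Section~\ref{sec:convergence}, we replace the words by a finite-dimensional chain with a log-concave equilibrium, compare its contraction rate with a Poincar\'e constant without losing any factor that depends on $n$, and deduce the main results. Section~\ref{sec:examples} treats trees, including the example of~\cite{CD}. Two lemmas are proved in the appendix.

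\section{Model and preliminary results}\label{sec:model}

Throughout, $c$ and $C$ denote positive universal constants whose values may change from one occurrence to the next. We write $A\asymp B$ if $cB\le A\le CB$.

\subsection{Model and notation}

\paragraph{Compatibility graph}
The customer classes $\I$ and the server classes $\K$ are the two sides of a finite connected bipartite graph, and $i\sim k$ denotes adjacency. Each side has at least two classes, since otherwise nobody ever waits. We let $\V=\I\cup\K$ and $n=|\V|$. The neighborhood of $k\in\K$ is $\I_k$, and those of sets of classes are written $\I(\A)$ and $\K(\A)$.

\paragraph{Arrivals and matching}
In slot $m=1,2,\ldots$, the customer and the server of index $m$ arrive. Their classes have distributions $\lambda$ and $\mu$, with positive entries, and all classes are independent. We write $p=(\lambda,\mu)\in\R^\V$ and
\[
\theta=1/\min_{v\in\V}p_v\ \ge\ n/2 .
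\]
Each incoming item takes the oldest compatible waiting item, if there is one. Two compatible incoming items that both find no such partner take each other. The remaining items wait. The state $X_m$ after slot $m$ consists of the two words of waiting classes, in order of arrival. Unless stated otherwise, $X_0$ is the empty state $\varnothing$.

The resulting matching of the two infinite sequences can also be built \emph{server by server}: server $m$ takes the compatible customer of smallest index that was not taken by servers $1,\ldots,m-1$. Almost surely every item is matched, and $X_m$ lists the items of index at most $m$ whose partner has index larger than $m$; see \cite{AW} and \cite[Section~2]{ABMW}.

\subsection{Stability conditions and stationary distribution}

\begin{theorem}[\cite{AW,ABMW}; see {\cite[Theorem~1]{CD}}]
The chain $X$ is ergodic if and only if
\begin{equation}\label{eq:stability}
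\mu(\A)<\lambda(\I(\A))\quad\text{for every non-empty }\A\subsetneq\K .
\end{equation}
The stationary probability of a state with customers $i_1,\ldots,i_q$ and servers $k_1,\ldots,k_q$ is then
\[
\frac1Z\prod_{j=1}^q\frac{\lambda_{i_j}}{\mu(\K(\{i_1,\ldots,i_j\}))}\,
\frac{\mu_{k_j}}{\lambda(\I(\{k_1,\ldots,k_j\}))}.
\]
\end{theorem}

We assume~\eqref{eq:stability} from now on and call this distribution $\pi$, so that $Z=Z(\lambda,\mu)=1/\pi(\varnothing)$. We let $\Delta_*$ be the minimum of $1/\theta$ and of the differences $\lambda(\I(\A))-\mu(\A)$ in~\eqref{eq:stability}.

\subsection{Relaxation time and curvature}\label{subsec:definitions}

The strong mixing coefficient of the chain started from $\pi$, and the associated \emph{relaxation time}, are
\[
\alpha(t)=\sup_{A,B}\big|\Pb_\pi(X_0\in A,\ X_t\in B)-\pi(A)\pi(B)\big|,
\qquad
\trel=\min\{t\ge0:\alpha(t)\le1/8\}.
\]
We always have $\alpha(t)\le1/4$. Integrating over level sets shows that $|\Cov_\pi(f(X_0),g(X_t))|\le\alpha(t)$ for all functions $f,g$ with values in $[0,1]$.

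A \emph{unit direction} is a pair $(a,b)\in\R^\I\times\R^\K$ such that
\[
\sum_i a_i=\sum_k b_k=0,\qquad \sum_i\frac{a_i^2}{\lambda_i}+\sum_k\frac{b_k^2}{\mu_k}=1 .
\]
The last sum is the Fisher information of one arriving pair. We define
\begin{equation}\label{eq:kappa}
\kappa=\max_{(a,b)}\ \frac{d^2}{d\varepsilon^2}\log Z(\lambda+\varepsilon a,\mu+\varepsilon b)\Big|_{\varepsilon=0},
\qquad T=\max(\kappa,\theta),
\end{equation}
where the maximum is over unit directions.

\subsection{Log-concave distributions}\label{subsec:logconcave}

We will use the following known facts.

\paragraph{One-dimensional marginals}
A non-zero linear form $U$ of a vector with a log-concave density has a log-concave density. If $\Var U=s^2$, this density is at most $1/s$, and $\Pb(|U-\E U|\ge r)\le Ce^{-cr/s}$; see~\cite{LV}.

\paragraph{Poincar\'e inequality}
Let $\Psi_d\ge1$ be the smallest constant such that, for every log-concave probability density on a $d$-dimensional Euclidean space and every smooth function $\varphi$,
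\[
\Var\varphi\le\Psi_d\,\|\Cov\|_{\mathrm{op}}\ \E|\nabla\varphi|^2 ,
\]
where $\|\Cov\|_{\mathrm{op}}$ is the largest eigenvalue of the covariance. Klartag~\cite{K} proved that $\Psi_d\le C\log(d+1)$. We set
\[
\Psi=\Psi_1\ \text{ if the compatibility graph is a tree},\qquad \Psi=\Psi_{n-1}\ \text{ otherwise}.
\]

\paragraph{Bochner's identity}
Consider a probability density proportional to $e^{-V}$, with $V$ smooth and convex, and let $\mathcal L=\Delta-\nabla V\cdot\nabla$. For $\varphi$ smooth and compactly supported,
\begin{equation}\label{eq:bochner}
\E(\mathcal L\varphi)^2=\E\|\nabla^2\varphi\|_{\mathrm{HS}}^2+\E\langle\nabla^2V\,\nabla\varphi,\nabla\varphi\rangle ,
\end{equation}
and the functions $\mathcal L\varphi$ are dense among the square-integrable functions of mean zero; see~\cite{CFM,BK}.

\section{Convergence to equilibrium by Poisson embedding}\label{sec:convergence}

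Sections~\ref{subsec:embedding} to~\ref{subsec:normalization} analyze an auxiliary chain and relate it to $\kappa$. The main results are Theorems~\ref{theo:relaxation} and~\ref{theo:empty}, in Sections~\ref{subsec:relaxation} and~\ref{subsec:empty}. Their statements use only the notation of Section~\ref{sec:model}.

\subsection{Heads and levels}\label{subsec:embedding}

Place the customers, in order of index, at the points of an independent unit-rate Poisson process on $(0,\infty)$. The positions of the different classes form independent Poisson processes with rates $\lambda_i$. We build the matching server by server and follow it in two ways. The letter $\xi$ denotes an exponential variable of mean one.

\paragraph{Head chain}
The \emph{head} $H_m(i)$ is the position of the first class-$i$ customer not taken by servers $1,\ldots,m$. If server $m$ has class $k$, it takes the lowest head in $\I_k$, say that of class $i_m$. This head then moves up by $\xi_m/\lambda_{i_m}$, with $\xi_m$ independent of everything seen before. Hence $H$ is a Markov chain with kernel
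\[
Qg(x)=\sum_i\gamma_i(x)R_ig(x),\qquad R_ig(x)=\E\, g(x+\xi\mathbf 1_i/\lambda_i),
\]
where $\mathbf 1_i$ is the $i$th basis vector and, almost everywhere,
\[
\gamma_i=\partial_iF,\qquad F(x)=\sum_k\mu_k\min_{i\in\I_k}x_i .
\]
We write $R=\prod_iR_i$.

\paragraph{Level chain}
Let $Y_0=0\in\R^\I$. When a class-$k$ server takes a customer at position $h$, replace the \emph{level} $Y(i)$ by $\max(Y(i),h)$ for each $i\in\I_k$. Condition on the classes of the first $m$ servers and on the classes and positions of their partners. By induction and the strong Markov property, the remaining customers of the different classes then form independent Poisson processes on the half-lines $(Y_m(i),\infty)$.

Thus $Y$ is a Markov chain. Its kernel $P$ draws $k$ from $\mu$ and \emph{pours} an amount $\xi$ on $\I_k$: the coordinates in $\I_k$ that lie below $h$ are raised to $h$, where
\[
\sum_{i\in\I_k}\lambda_i\,(h-Y(i))^+=\xi .
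\]
Pouring preserves the coordinatewise order and commutes with adding a constant to all coordinates. The construction works from any $Y_0$, and $H_m$ has law $R(Y_m,\cdot)$ under the above conditioning. Therefore $PR=RQ$.

\paragraph{Equilibrium}
Except when positions are compared across time or with a fixed level, we regard vectors modulo the addition of a constant to all coordinates. Integrals are then computed by fixing any one coordinate at zero. We write $\osc(w)=\max_vw_v-\min_vw_v$.

For $w=(x,z)\in\R^\I\times\R^\K$, let
\begin{equation}\label{eq:levelsets}
\ell(w)=\lambda\cdot x-\mu\cdot z=\int_\R D(\{v:w_v>h\})\,dh,
\qquad D(\A)=\lambda(\A\cap\I)-\mu(\A\cap\K).
\end{equation}
Consider the $(n-1)$-dimensional cone $\mathcal C=\{w: x_i\ge z_k\text{ whenever }i\sim k\}$. For $w\in\mathcal C$, a level set that contains $k$ contains $\I_k$. Every non-empty proper level set thus has $D\ge\Delta_*$, so that $\ell\ge\Delta_*\osc$ on $\mathcal C$. We can therefore define a log-concave distribution
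\[
\nu(dw)=\Xi^{-1}e^{-\ell(w)}\,\mathbf 1\{w\in\mathcal C\}\,dw .
\]
Given $z$, we have $x_i=y_i+\xi_i/\lambda_i$ with independent $\xi_i$, where $y_i=\max_{k\sim i}z_k$. We let $\eta$ and $\zeta$ be the laws of $x$ and $y$, so that $\eta=\zeta R$. We let $x^{(i)}$ be the vector $x$ with $x_i$ replaced by $y_i$.

\begin{proposition}\label{prop:equilibrium}
The laws $\eta$ and $\zeta$ are invariant for $Q$ and $P$, respectively. If $J$ has law $\lambda$ and is independent of $(x,z)$, then $(x^{(J)},J,x)$ has the law of $(H_0,i_1,H_1)$ for the stationary head chain.
\end{proposition}

\begin{proof}
Integrating out $z$ shows that $\eta$ has a density proportional to $e^{-\lambda\cdot x+F(x)}$. Since $F\to-\infty$ as $x_i\to-\infty$,
\[
\int_0^\infty\gamma_i(x-s\mathbf 1_i)\,e^{-\lambda\cdot(x-s\mathbf 1_i)+F(x-s\mathbf 1_i)}\,\lambda_ie^{-\lambda_is}\,ds
=\lambda_i\,e^{-\lambda\cdot x+F(x)} .
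\]
In other words, $(\gamma_i\eta)R_i=\lambda_i\eta$. Summing over $i$ gives $\eta Q=\eta$.

The kernels $R_i$ and $R$ act injectively on finite measures, because they are convolutions with non-vanishing characteristic functions. As $R_i$ also maps the law of $x^{(i)}$ to $\eta$, this law is $\gamma_i\eta/\lambda_i$. This proves the second statement. Finally, $\zeta PR=\zeta RQ=\zeta R$ gives $\zeta P=\zeta$.
\end{proof}

We identify $w$ with its representative satisfying $\sum_vp_vw_v=0$, and use the Euclidean norm $|w|^2=\sum_vp_vw_v^2$. The largest eigenvalue of the covariance of $\nu$ is then
\[
\sigma=\max\Big\{\Var_\nu(e\cdot w):\ \sum_ve_v=0,\ \sum_ve_v^2/p_v=1\Big\}.
\]
Replacing $\ell$ by $s\ell$ multiplies $\Xi$ by $s^{-(n-1)}$ and divides $w$ by $s$. Differentiating at $s=1$ gives, for every linear form $U$ of $w$,
\begin{equation}\label{eq:euler}
\Var\ell=n-1,\qquad \E U=\Cov(U,\ell).
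\end{equation}

\subsection{Contraction of the head chain}

Let $\tau=2\Psi\sigma+16\theta$. We first need a Poincar\'e inequality for $\zeta$. The chain rule would lose a factor that depends on the degrees, since one coordinate $z_k$ can determine many coordinates $y_i$. We argue by duality instead, as in~\cite{CFM,BK}.

\begin{proposition}\label{prop:poincare}
Every smooth bounded function $f$ of $y$, with bounded derivatives, satisfies
\[
\Var_\zeta f\le\tau\sum_i\E_\zeta(\partial_if)^2/\lambda_i .
\]
\end{proposition}

\begin{proof}
For $\beta\ge2$, let $\nu_\beta$ have a density proportional to $e^{-V}$, where
\[
V(w)=\ell(w)+\sum_{i\sim k}e^{\beta(z_k-x_i)} .
\]
We have $V\ge\ell+2\sum_{i\sim k}(z_k-x_i)^+\ge\Delta_*\osc(w)$. Indeed, in~\eqref{eq:levelsets}, a level set that contains some $k$ but not all of $\I_k$ receives an additional weight of at least $2$, while $D\ge-1$. By dominated convergence, $\nu_\beta\to\nu$ in total variation as $\beta\to\infty$, and the largest covariance eigenvalue $\sigma_\beta$ tends to $\sigma$.

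The Poincar\'e constant of $\nu_\beta$ is at most $\Psi\sigma_\beta$. For a general graph this is the definition of $\Psi$. For a tree, the differences $x_i-z_k$ along the edges are independent log-concave coordinates, and tensorization gives $\Var\varphi\le\Psi_1\E\langle\Cov(\nu_\beta)\nabla\varphi,\nabla\varphi\rangle$.

In the rest of the proof, expectations are under $\nu_\beta$. Let
\[
y_i^\beta=\frac1\beta\log\sum_{k\sim i}e^{\beta z_k},\qquad q_{ik}=\frac{\partial y_i^\beta}{\partial z_k}.
\]
For each $i$, the $q_{ik}$ are probability weights that depend on $z$ only. Take $\varphi$ smooth and compactly supported, with gradient $u_v=\partial_v\varphi/p_v$, and set $\bar u_i=\sum_kq_{ik}u_k$ and $d_i=u_i-\bar u_i$. From $\E|\nabla\varphi|^2=-\E[\varphi\,\mathcal L\varphi]$ and the Poincar\'e inequality,
\begin{equation}\label{eq:ubound}
\sum_i\lambda_i\E u_i^2\le\E|\nabla\varphi|^2\le\Psi\sigma_\beta\,\E(\mathcal L\varphi)^2 .
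\end{equation}
With $V_{ii}=\partial_i^2V=\beta^2e^{\beta(y_i^\beta-x_i)}$, identity~\eqref{eq:bochner} reads
\begin{equation}\label{eq:bochner2}
\E(\mathcal L\varphi)^2=\sum_{v,v'}\frac{p_{v'}}{p_v}\E(\partial_vu_{v'})^2+\sum_i\E\Big[V_{ii}\sum_kq_{ik}(u_i-u_k)^2\Big].
\end{equation}
The last sum is at least $\sum_i\E[V_{ii}d_i^2]$.

Fix all coordinates except $x_i$, and let $\psi=d_ie^{-V/2}$. An integration by parts gives
\[
\int\big((\partial_id_i)^2+V_{ii}d_i^2\big)e^{-V}dx_i
=\int\Big((\partial_i\psi)^2+\Big(\frac{(\partial_iV)^2}4+\frac{V_{ii}}2\Big)\psi^2\Big)dx_i
\ge\frac{\lambda_i^2}4\int d_i^2e^{-V}dx_i ,
\]
where the inequality holds because $\partial_iV=\lambda_i-V_{ii}/\beta$ and $\beta\ge\lambda_i$. Moreover, $(\partial_id_i)^2\le2\sum_v(\partial_iu_v)^2$, and $\theta p_v\ge1$ for all $v$. Comparing with~\eqref{eq:bochner2}, we obtain
\[
\sum_i\lambda_i\E d_i^2\le\sum_i\frac4{\lambda_i}\E\big[(\partial_id_i)^2+V_{ii}d_i^2\big]\le8\theta\,\E(\mathcal L\varphi)^2 .
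\]
Together with~\eqref{eq:ubound}, this yields $\sum_i\lambda_i\E\bar u_i^2\le(2\Psi\sigma_\beta+16\theta)\E(\mathcal L\varphi)^2$.

Finally, $-\E[f(y^\beta)\mathcal L\varphi]=\sum_i\E[\partial_if(y^\beta)\,\bar u_i]$. The Cauchy--Schwarz inequality and the density of the functions $\mathcal L\varphi$ give
\[
\Var f(y^\beta)\le(2\Psi\sigma_\beta+16\theta)\sum_i\E(\partial_if(y^\beta))^2/\lambda_i .
\]
It remains to let $\beta\to\infty$.
\end{proof}

We now combine the randomness of one forward step with that of one backward step. The norm $\|\cdot\|$ is that of $L^2(\eta)$.

\begin{proposition}\label{prop:contraction}
If $f\in L^2(\eta)$ has mean zero, then $\|Q^2f\|^2\le\frac{\tau}{1+\tau}\|f\|^2$. Consequently, $\|Q^tf\|\le Ce^{-ct/\tau}\|f\|$ for all $t\ge0$.
\end{proposition}

\begin{proof}
Let $Q^*$ be the adjoint of $Q$. We claim that every $g\in L^2(\eta)$ satisfies
\begin{equation}\label{eq:twosteps}
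\Var_\eta g\le\theta\big(\|g\|^2-\|Qg\|^2\big)+\tau\big(\|g\|^2-\|Q^*g\|^2\big).
\end{equation}
By density, we may assume that $g$ is smooth and compactly supported. Let $\bar g=Rg$, so that
\[
\Var g(x)=\E\Var(g(x)\mid z)+\Var\bar g(y).
\]
We realize $(H_0,H_1)$ as $(x^{(J)},x)$. The Efron--Stein inequality for the variables $\xi_i$ gives
\begin{align*}
\E\Var(g(x)\mid z)&\le\theta\sum_i\lambda_i\,\E\Var\big(g(x)\mid z,(\xi_j)_{j\ne i}\big)\\
&\le\theta\,\E\Var(g(H_1)\mid H_0)=\theta\big(\|g\|^2-\|Qg\|^2\big),
\end{align*}
since conditioning on less information increases the expected conditional variance.

Next, let $g_i=\E[g(x^{(i)})\mid z]$. From $\partial_iR_i=\lambda_i(R_i-\mathrm{Id})$, we get $\partial_i\bar g(y)=\lambda_i(\bar g(y)-g_i)$. These derivatives sum to zero, because $\bar g$ is invariant under adding constants. Hence $\bar g(y)=\sum_j\lambda_jg_j$, and Jensen's inequality gives
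\begin{align*}
\sum_i\frac{\E(\partial_i\bar g(y))^2}{\lambda_i}
&=\E\sum_i\lambda_i\Big(g_i-\sum_j\lambda_jg_j\Big)^2
\le\E\Var\big(g(x^{(J)})\mid w\big)\\
&\le\E\Var(g(H_0)\mid H_1)=\|g\|^2-\|Q^*g\|^2 .
\end{align*}
Proposition~\ref{prop:poincare} now proves~\eqref{eq:twosteps}.

Apply~\eqref{eq:twosteps} to $g=Qf$. As $2\|g\|^2=2\langle f,Q^*g\rangle\le\|f\|^2+\|Q^*g\|^2$, the second bracket is at most $\|f\|^2-\|g\|^2$. Since $\theta\le\tau$, we obtain $\|Q^2f\|^2\le\|g\|^2\le\tau(\|f\|^2-\|Q^2f\|^2)$.
\end{proof}

In the system started empty, $H_0$ has a density with respect to $\eta$. Approximating it in $L^1$ by densities in $L^2$ shows that $H_m$ converges to $\eta$ in total variation. Dividing characteristic functions then shows that $Y_m$ converges in distribution to $\zeta$.

\subsection{Normalization constant}\label{subsec:normalization}

The first identity below is an integral form of the sum over permutations in~\cite{AW}. We include a short proof.

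\begin{proposition}\label{prop:curvature}
We have $Z=\Xi\prod_vp_v$. For every unit direction $(a,b)$, the second derivative in~\eqref{eq:kappa} equals
\begin{equation}\label{eq:hessian}
\Var_\nu(a\cdot x-b\cdot z)-\sum_i\frac{a_i^2}{\lambda_i^2}-\sum_k\frac{b_k^2}{\mu_k^2}.
\end{equation}
Moreover, $\kappa\le\sigma\le\kappa+2\theta$. In particular, $\sigma\le3T$ and $\tau\le22\Psi T$.
\end{proposition}

\begin{proof}
The highest customer taken by the first $m$ servers is at position $\max Y_m$. Hence $X_m=\varnothing$ if and only if $\min H_m>\max Y_m$, which has probability $\E\exp(\lambda\cdot Y_m-\max Y_m)$. Letting $m\to\infty$ and using $\max y=\max z$ gives
\[
\pi(\varnothing)=\nu(\min x>\max z)=\frac1{\Xi\prod_i\lambda_i}\int e^{\mu\cdot z-\max z}\,dz .
\]
Splitting according to the largest coordinate of $z$, the integral is $\sum_k\prod_{k'\ne k}\mu_{k'}^{-1}=\prod_k\mu_k^{-1}$. This proves the first identity, and~\eqref{eq:hessian} follows by differentiating $\log\Xi$ twice.

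The two sums in~\eqref{eq:hessian} add up to a number in $[0,\theta]$. The maximum $\sigma_0$ of the variance over unit directions thus satisfies $\kappa\le\sigma_0\le\kappa+\theta$, and clearly $\sigma_0\le\sigma$. Any vector $e$ in the definition of $\sigma$ can be written as $s(a,-b)+s'(\lambda,-\mu)/\sqrt2$, with $(a,b)$ a unit direction and $s^2+s'^2=1$. By~\eqref{eq:euler} and the Cauchy--Schwarz inequality, $\sigma\le\sigma_0+(n-1)/2\le\sigma_0+\theta$.
\end{proof}

\subsection{Relaxation time}\label{subsec:relaxation}

To return from heads to words, we need to know how long an item can remain in the queues. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:osc}
With $S=\sqrt{3T\theta}$, we have $\nu(\osc(w)>r)\le Cne^{-cr/S}$ for all $r\ge0$.
\end{lemma}

For the stationary head chain, define $\alpha_H(t)$ in the same way as $\alpha(t)$, and let
\[
\delta(r)=\Pb(\max H_0\ge\min H_r).
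\]
The difference $\lambda\cdot H_r-\lambda\cdot H_0$ is a sum of $r$ independent exponential variables of mean one. If it exceeds $r/2$, and both $\osc(H_0)$ and $\osc(H_r)$ are at most $r/4$, then $\max H_0<\min H_r$. Lemma~\ref{lem:osc} and Chernoff's bound therefore give
\begin{equation}\label{eq:delta}
\delta(r)\le Cne^{-cr/S}.
\end{equation}

\begin{lemma}\label{lem:transfer}
For all integers $t\ge0$ and $r\ge1$,
\[
\alpha(t+2r)\le\alpha_H(t)+4\delta(r),\qquad\alpha_H(t+2r)\le\alpha(t)+4\delta(r).
\]
\end{lemma}

\begin{proof}
Start the system empty, and consider the event
\[
G_m=\{\max H_{m-r}<\min H_m\}\cap\{\max H_m<\min H_{m+r}\}.
\]
As $m\to\infty$, its complement has probability at most $2\delta(r)+o(1)$. Call $\{m-r+1,\ldots,m+r\}$ the \emph{window} of $m$.

\emph{Heads determine words on $G_m$.} The partner of a server of index at most $m-r$ lies below $\min H_m$. All customers below $\min H_m$ are taken by the first $m$ servers, so this partner has index at most $m$. The partner of a server of index larger than $m+r$ lies above $\max H_m$, hence above the partners of the first $m$ servers, so it has index larger than $m$. The first $m$ customers are therefore the partners of the first $m-r$ servers, together with the $r$ lowest partners of the $2r$ servers in the window. It follows that, on $G_m$, the state $X_m$ is a fixed function of $H_{m-r}$ and of the server classes and jumps in the window.

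\emph{Words determine heads on $G_m$.} At least $m-r$ customers lie below $\min H_m$, and at most $m+r$ lie at or below $\max H_m$. So the customers at the heads $H_m(i)$ have indices in the window. From $X_{m-r}$ and the arrivals in the window, we can tell which customers of the window are taken by the first $m$ servers. Thus, on $G_m$, the vector $H_m$ modulo constants is a fixed function of $X_{m-r}$, of these arrivals, and of the Poisson spacings in the window.

Now take two events concerning $X_m$ and $X_{m+t+2r}$, and replace these states by the functions found in the first step. The covariance of the indicators changes by at most $4\delta(r)+o(1)$. By the Markov property, the new covariance is that of two $[0,1]$-valued functions of $H_{m+r}$ and $H_{m+r+t}$. Its absolute value is at most $\alpha_H(t)+o(1)$. Letting $m\to\infty$ proves the first inequality. The second follows in the same way from the Markov property of $X$, since the spacings are independent of each other and of the classes.
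\end{proof}

\begin{theorem}\label{theo:relaxation}
There are universal constants $c,C>0$ such that the following holds for every connected compatibility graph and all arrival probabilities satisfying~\eqref{eq:stability}.
\begin{enumerate}
\item[(i)] For all $t\ge0$,
\[
\alpha(t)\le C\exp\Big(-\frac{ct}{\Psi T}\Big)+Cn\exp\Big(-\frac{ct}{\sqrt{T\theta}}\Big).
\]
\item[(ii)] If $\kappa\ge C\theta\log^2n$, then $\alpha(t)\ge1/5$ for all $t\le c\kappa$.
\end{enumerate}
Consequently, \eqref{eq:main} always holds, and $c\kappa\le\trel\le C\Psi\kappa$ under the condition of (ii).
\end{theorem}

\begin{proof}
Proposition~\ref{prop:contraction} gives $\alpha_H(t)\le Ce^{-ct/\tau}$. For $t\ge3$, part~(i) follows from $\tau\le22\Psi T$, \eqref{eq:delta}, and Lemma~\ref{lem:transfer} with $r=\lfloor t/3\rfloor$. Smaller values of $t$ are covered by the constant $C$.

For~(ii), formula~\eqref{eq:hessian} provides a unit direction such that $\Var(a\cdot x-b\cdot z)\ge\kappa$. By the Cauchy--Schwarz inequality, some unit direction of the form $(a,0)$ or $(0,b)$ then has variance at least $\kappa/2$. Exchanging customers and servers leaves $\alpha$ unchanged and replaces $(x,z)$ by $(-z,-x)$. So we may assume that the direction is $(a,0)$.

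Let $U_t=a\cdot H_t$ for the stationary head chain, and let $s^2=\Var U_0\ge\kappa/2$. We have
\begin{equation}\label{eq:decomposition}
U_t-U_0=\sum_{m=1}^t\frac{a_{i_m}}{\lambda_{i_m}}(\xi_m-1)+\sum_{m=1}^t\frac{a_{i_m}}{\lambda_{i_m}} .
\end{equation}
By Proposition~\ref{prop:equilibrium}, $i_m$ has law $\lambda$ and is independent of $H_m$, hence of $i_{m+1},i_{m+2},\ldots$ The second sum therefore has independent centered terms of variance one. The first is a martingale whose increments have variance one. Thus $\E(U_t-U_0)^2\le4t$.

Let $h$ be the median of $U_0$. As the density of $U_0$ is at most $1/s$, for every $\varepsilon>0$,
\[
\frac14-\alpha_H(t)\le\Pb(U_0\le h<U_t)\le\varepsilon+\frac{4t}{\varepsilon^2s^2}.
\]
Taking $\varepsilon=1/100$ gives $\alpha_H(t)\ge0.23$ for $t\le c_1\kappa$, with $c_1$ universal. By~\eqref{eq:delta}, we can choose $r\le CS\log n$ such that $4\delta(r)\le0.03$. If $\kappa/(\theta\log^2n)$ is large enough, then $2r\le c_1\kappa/2$. Lemma~\ref{lem:transfer} then gives $\alpha(t)\ge1/5$ for $t\le c_1\kappa/2$.

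Finally, (i) gives $\trel\le C(\Psi T+\sqrt{T\theta}\log n)$. With (ii) and $\Psi\le C\log n$, this proves the last assertions.
\end{proof}

\begin{corollary}\label{coro:consequences}
Under the assumptions of Theorem~\ref{theo:relaxation}, the following statements hold.
\begin{enumerate}
\item[(i)] From any state $s$, the chain is within $\varepsilon\in(0,1)$ of $\pi$ in total variation after $C\Psi T\log\frac{n}{\varepsilon\pi(s)}$ slots.
\item[(ii)] In equilibrium, the average of a $[0,1]$-valued function of the state over $t$ consecutive slots has variance at most $CT\log n/t$.
\item[(iii)] We have $T\le n^2/\Delta_*^2$, so that $\trel$ is bounded by a polynomial in $n$ and $1/\Delta_*$.
\end{enumerate}
\end{corollary}

\begin{proof}
The distance in (i) is at most $\alpha(t)/\pi(s)$, and the variance in (ii) is at most $\frac2t\sum_{m\ge0}\alpha(m)$. Both claims follow from Theorem~\ref{theo:relaxation}(i) and $\alpha\le1/4$. For (iii), \eqref{eq:levelsets} shows that, given the order of the coordinates of $w$, the $n-1$ gaps between them are independent and exponential, with rates at least $\Delta_*$. Hence $\sigma\le\E\osc(w)^2\le n^2/\Delta_*^2$. We also have $\theta\le1/\Delta_*$.
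\end{proof}

\subsection{Convergence from the empty state}\label{subsec:empty}

For the empty state, Corollary~\ref{coro:consequences}(i) involves the factor $\log Z$, which is unbounded in heavy traffic. We remove it by means of a Harnack inequality for the level chain, proved in the appendix. Here levels are not taken modulo constants.

\begin{lemma}\label{lem:harnack}
Let $L\in\R$, and let $y,y'\in\R^\I$ be such that, for each $i$, either $y_i=y_i'\ge L$ or $\max(y_i,y'_i)<L$. Set
\[
\Phi(y,y')=\sum_{i:\,y_i<L}\lambda_i\frac{(y_i-y_i')^2}{L-y_i'} .
\]
For every measurable $g\ge0$ and every $t\ge0$,
\[
\big(\E_y[g(Y_t)\,\mathbf 1\{\min Y_t\ge L\}]\big)^2\le e^{\Phi(y,y')}\,\E_{y'}[g(Y_t)^2].
\]
\end{lemma}

\begin{theorem}\label{theo:empty}
For every connected compatibility graph and all arrival probabilities satisfying~\eqref{eq:stability}, the system started empty satisfies
\[
\dtv(X_t,\pi)\le C\exp\Big(-\frac{ct}{\Psi T}\Big)\qquad\text{for all }t\ge C\sqrt{n\Psi}\;T .
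\]
\end{theorem}

\begin{proof}
Assume that $t\ge C\sqrt{n\Psi}\,T$ with $C$ large. Then $t/(S\log n)$ is also large. Let $L=t/4$.

Draw $w$ from $\nu$ and shift it so that $\lambda\cdot x=0$. By~\eqref{eq:euler}, $|\E w|^2\le(n-1)\sigma$, so that
\[
\E\sum_i\lambda_ix_i^2\le\E|w|^2\le2n\sigma\le6nT .
\]
Since $y_i=x_i-\xi_i/\lambda_i$, we get $\E\sum_i\lambda_iy_i^2\le12nT+4n\theta\le16nT$. Moreover, $\max y\le\osc(w)$. By Markov's inequality and Lemma~\ref{lem:osc}, with probability at least $1/2$ we have $\max y\le L/2$ and $\Phi(0,y)\le CnT/t$.

Let $f\ge0$ belong to $L^2(\eta)$. Apply Lemma~\ref{lem:harnack} to $g=Rf$ and the pair $(0,y)$, and average over the above event. Since $(Rf)^2\le R(f^2)$ and $\zeta P^tR=\eta$, the system started empty satisfies
\[
\big(\E[f(H_t)\,\mathbf 1\{\min Y_t\ge L\}]\big)^2\le2e^{CnT/t}\|f\|^2 .
\]
Thus, on the event $\{\min Y_t\ge L\}$, the vector $H_t$ has a density with respect to $\eta$ whose squared norm is at most $2e^{CnT/t}$.

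This event is likely. Drive a stationary level chain $Y'$ by the same classes and amounts as $Y$. Monotonicity gives $\osc(Y_t)\le\osc(Y'_0)+\osc(Y'_t)$, and $\lambda\cdot Y_t$ is a sum of $t$ independent exponential variables of mean one. As in~\eqref{eq:delta}, we obtain $\Pb(\min Y_t<L)\le Cne^{-ct/S}$.

Running the head chain for $t$ more steps and applying Proposition~\ref{prop:contraction} gives
\[
\dtv(H_{2t},\eta)\le Cne^{-ct/S}+C\exp\Big(\frac{CnT}t-\frac{ct}\tau\Big)\le C\exp\Big(-\frac{ct}{\Psi T}\Big).
\]

Let $\Gamma$ be the law of the function found in the first step of the proof of Lemma~\ref{lem:transfer}, with $r=t$, when it is applied to the stationary head chain. Coupling the two head chains from time $m-t$ onward gives $\dtv(X_m,\Gamma)\le\dtv(H_{m-t},\eta)+2\delta(t)$. Letting $m\to\infty$ shows that $\dtv(\pi,\Gamma)\le2\delta(t)$. Hence $\dtv(X_m,\pi)\le\dtv(H_{2t},\eta)+4\delta(t)$ for every $m\ge3t$. The theorem follows from~\eqref{eq:delta} by adjusting the constants.
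\end{proof}

\subsection{Time complexity and related work}

\paragraph{Time complexity}
Proposition~1 of~\cite{CD} computes $Z$ by a recursion over the independent sets of the compatibility graph. It uses only arithmetic operations and is valid throughout the stability region. Propagating first and second derivatives through it multiplies its cost by $O(n^2)$, after which $\kappa$ is the largest eigenvalue of a symmetric matrix of order $n-2$.

\paragraph{Earlier convergence results}
Proposition~1 of~\cite{ABMW} shows that the empty system couples with the stationary one after a time of finite mean. The bound obtained there involves the mean return time to the empty state and a product of arrival probabilities over all edges, so it is exponential in the size of the graph. Mixing times have been bounded for markets with abandonment and independent random compatibilities~\cite{ALO,KZ}, and perfect sampling has been developed for matching models with bounded patience~\cite{MM}. Those results rely on departures of unmatched items, which do not occur here. We know of no earlier two-sided estimate for the present model on general graphs.

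\paragraph{Methods}
The server-by-server construction comes from~\cite{CKW,AW}. The head chain is a weighted version, with choice sets $\I_k$, of the greedy allocation process studied in~\cite{PTW}. The independence of the classes $i_m$ reflects the dynamic reversibility of~\cite{ABMW}, and~\eqref{eq:decomposition} is an analogue of the forward--backward decomposition of Lyons and Zheng~\cite{LZ}. The growth argument for Lemma~\ref{lem:osc} is in the spirit of~\cite{AM}. Lemma~\ref{lem:harnack} adapts to the level chain the coupling by change of measure of~\cite{ATW}.

\paragraph{Limitations}
Under the condition of Theorem~\ref{theo:relaxation}(ii), the only gap between the bounds is the factor $\Psi$. Any improved bound on $\Psi_d$ transfers directly, and the constant bound conjectured by Kannan, Lov\'asz and Simonovits~\cite{KLS} would give $\trel\asymp\kappa$ on every graph. Without that condition, we prove only the upper bound. Theorem~\ref{theo:empty} is also only an upper bound, and we do not claim that its factor $\sqrt n$ is necessary.

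\section{Examples}\label{sec:examples}

\paragraph{Trees}
On a tree, the matching rates $r_{ik}$ are the unique solution, supported on the edges, of $\sum_kr_{ik}=\lambda_i$ and $\sum_ir_{ik}=\mu_k$.

\begin{corollary}\label{coro:tree}
For a stable model on a tree,
\begin{equation}\label{eq:tree}
\frac1\sigma=\min\bigg\{\frac{\sum_{i\sim k}r_{ik}^2(u_i-u_k)^2}{\sum_vp_vu_v^2}:\ u\ne0,\ \sum_vp_vu_v=0\bigg\}.
\end{equation}
If $\sigma\ge C\theta\log^2n$, then $\trel\asymp\sigma$.
\end{corollary}

\begin{proof}
We have $\ell=\sum_{i\sim k}r_{ik}(x_i-z_k)$, so the edge differences are independent exponential variables with variances $r_{ik}^{-2}$. The numerator in~\eqref{eq:tree} is thus the quadratic form of the inverse covariance. The last claim follows from Proposition~\ref{prop:curvature} and Theorem~\ref{theo:relaxation}, since $\Psi=\Psi_1$.
\end{proof}

The right-hand side of~\eqref{eq:tree} is the spectral gap of the random walk on the classes that jumps from $v$ to a neighbor $v'$ at rate $r_{vv'}^2/p_v$.

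\paragraph{The example of Comte and Dorsman}
Consider the path with customer classes $1,\ldots,N$ and server classes $0,\ldots,N$, where $N\ge2$ and customer class $i$ is compatible with server classes $i-1$ and $i$. Let $\mu_0=\rho/N$ and $\mu_N=(1-\rho)/N$, and let all other arrival probabilities equal $1/N$. The case $N=4$ is studied numerically in~\cite{CD}. By symmetry we may assume that $0<\rho\le1/2$, so that $\theta=N/\rho$.

The matching rates alternate between $\rho/N$ and $(1-\rho)/N$. In~\eqref{eq:tree}, take $u$ to increase by one across each edge of the first kind and to be constant across the others. This gives the lower bound in
\[
\frac{N(N^2-1)}{12\rho^2}\le\sigma\le\frac{4N^3}{\rho^2}.
\]
The upper bound follows from $\sum_vp_vu_v^2\le2\osc(u)^2$ and the Cauchy--Schwarz inequality along the path. By Corollary~\ref{coro:tree},
\[
\trel\asymp N^3/\rho^2
\]
as soon as $N/\rho$ exceeds a universal constant. The tightest stability condition has slack $\rho/N$, so an estimate based on that bottleneck alone would give $N^2/\rho^2$. The true time is longer by a factor of order $N$, because the slowest fluctuation involves all the bottlenecks together.

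\appendix
\section*{Appendix: Proofs of the lemmas of Section~\ref{sec:convergence}}

\begin{proof}[Proof of Lemma~\ref{lem:osc}]
In this proof, shift $w$ so that $\sum_vw_v=0$, and let $m_v=\E w_v$. For every $e$ with $\sum_ve_v=0$,
\begin{equation}\label{eq:varupper}\Var(e\cdot w)\le\sigma\theta\sum_ve_v^2\le S^2\sum_ve_v^2 .
\end{equation}
In particular $\Var w_v\le S^2$, so that
\begin{equation}\label{eq:tails}
\Pb(|w_v-m_v|\ge r)\le C_0e^{-c_0r/S}
\end{equation}
for universal constants $c_0,C_0$. Applying~\eqref{eq:euler} to $U=m\cdot w$ gives $\sum_vm_v^2\le nS^2$.

We also need a lower bound on variances. Let $\A_j$ index the $j$ largest coordinates of $w$, and let $g_j$ be the gap between the $j$th and the $(j+1)$th largest. Given the order, the gaps are independent and exponential, by~\eqref{eq:levelsets}. Since $e\cdot w=\sum_je(\A_j)g_j$, where $e(\A)=\sum_{v\in\A}e_v$, we have
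\begin{equation}\label{eq:varlower}
\Var(e\cdot w)\ge\frac12\,\E\sum_{j=1}^{n-1}e(\A_j)^2g_j^2 .
\end{equation}

Let $B=MS$, with $M$ a large universal constant, and let $N(h)=|\{v:m_v\ge h\}|$. Choose $h$ to maximize $N(h)e^{h/B}$. Put $\mathcal U=\{v:m_v\ge h\}$ and $u=|\mathcal U|\ge1$. Then $N(h-jB)\le ue^j$ for all $j\ge0$. If $c_0M\ge2$, then~\eqref{eq:tails} yields
\[
\E\,|\{v:w_v\ge h-2B\}|\le ue^2+\sum_{j\ge0}ue^{j+3}C_0e^{-c_0jM}\le C_1u ,
\]
where $C_1$ does not depend on $M$. For $M$ large, the expected number of $v\in\mathcal U$ with $w_v<h-B$ is at most $u/16$. Therefore, with probability at least $1/2$, at most $4C_1u$ coordinates are at least $h-2B$, and at least $3u/4$ coordinates indexed by $\mathcal U$ are at least $h-B$.

Suppose that $u\le n/(16C_1)$, and take $e_v=\mathbf 1\{v\in\mathcal U\}-u/n$. On the preceding event, the interval $(h-2B,h-B)$ lies between $\min w$ and $\max w$ and meets at most $4C_1u$ gaps. Each of these gaps satisfies $|\A_j|\le n/4$ and $|\A_j\cap\mathcal U|\ge3u/4$, so that $e(\A_j)\ge u/2$. Their squares add up to at least $B^2/(4C_1u)$. Inequalities~\eqref{eq:varupper} and~\eqref{eq:varlower} give $S^2u\ge uB^2/(64C_1)$, which is false once $M^2>64C_1$.

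Hence $u>n/(16C_1)$, and $\sum_vm_v^2\le nS^2$ forces $h\le4\sqrt{C_1}\,S$. By the choice of $h$,
\[
\max_vm_v\le h+B\log n\le CS\log n .
\]
The same argument applies to $-w$. A union bound in~\eqref{eq:tails} now gives $\nu(\osc(w)>r)\le Cn^{C}e^{-cr/S}$. Since a probability is at most one, we may raise this bound to a fixed power smaller than one, which gives the stated form.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:harnack}]
Call a pair $(y,y')$ \emph{admissible} if it satisfies the assumption of the lemma. Fix such a pair and a server class $k$. Let $y[s]$ and $y'[s]$ be the results of pouring an amount $s$ on $\I_k$. We first construct an increasing, locally absolutely continuous bijection $\Theta$ of $[0,\infty)$, with derivative $\omega>0$ almost everywhere, such that $(y[s],y'[\Theta(s)])$ is admissible and
\begin{equation}\label{eq:control}
\Phi(y[s],y'[\Theta(s)])\le\Phi(y,y')-\int_0^s\Big(\omega+\frac1\omega-2\Big).
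\end{equation}
If all coordinates in $\I_k$ are at least $L$, they agree in the two vectors, and $\Theta(s)=s$ works.

Otherwise, for the indices $i\in\I_k$ below $L$, let $A_i$ and $B_i$ be the current distances to $L$ in the first and second vector. Let $A=\max_iA_i$ and $B=\max_iB_i$. In an auxiliary time, pour at rate $A$ into the first vector and at rate $B$ into the second, so that $\omega=B/A$. The logarithmic derivatives of $A$ and $B$ lie in $[-\theta,-1]$. Both therefore stay positive and tend to zero, while the total amounts poured remain finite.

The term of index $i$ in $\Phi$ is $\lambda_i\phi(A_i,B_i)$, where $\phi(A_i,B_i)=A_i^2/B_i-2A_i+B_i$. A coordinate that moves in the first vector has $A_i=A$ and $B_i\le B$, so that $\partial_1\phi\ge2/\omega-2$. A coordinate that moves in the second has $B_i=B$ and $A_i\le A$, so that $\partial_2\phi\ge1-1/\omega^2$. Per unit of $s$, the sums $\sum_i\lambda_iA_i$ and $\sum_i\lambda_iB_i$ decrease at rates $1$ and $\omega$. Hence
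\[
\frac{d\Phi}{ds}\le-\Big(\frac2\omega-2\Big)-\omega\Big(1-\frac1{\omega^2}\Big)=-\Big(\omega+\frac1\omega-2\Big).
\]
At the end of this phase, the coordinates in $\I_k$ that were below $L$ equal $L$ in both vectors, and their non-negative terms disappear from $\Phi$. We continue with $\omega=1$. This proves~\eqref{eq:control}.

Write the claim as $G_t(y)^2\le e^{\Phi(y,y')}G'_t(y')$, where $G_t$ and $G'_t$ are the two expectations. It holds for $t=0$, since an admissible pair with $\min y\ge L$ has $y=y'$. Assume that it holds for $t$ and all admissible pairs. The Cauchy--Schwarz inequality gives
\[
\Big(\int_0^\infty e^{-s}G_t(y[s])\,ds\Big)^2
\le\int_0^\infty\omega\,e^{-\Theta(s)}G'_t(y'[\Theta(s)])\,ds\
\int_0^\infty\frac1\omega\,e^{-2s+\Theta(s)+\Phi(y[s],y'[\Theta(s)])}\,ds .
\]
The first integral on the right equals $\int_0^\infty e^{-s}G'_t(y'[s])\,ds$. By~\eqref{eq:control}, the second is at most
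\[
e^{\Phi(y,y')}\int_0^\infty\frac1{\omega(s)}\exp\Big(-\int_0^s\frac1\omega\Big)ds\le e^{\Phi(y,y')} .
\]
Averaging over $k$ with weights $\mu_k$ and applying Jensen's inequality proves the claim for $t+1$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ABMW} I.~Adan, A.~Bu\v si\'c, J.~Mairesse, and G.~Weiss. Reversibility and further properties of FCFS infinite bipartite matching. \emph{Math. Oper. Res.}, 43(2):598--621, 2018.
\bibitem{AW} I.~Adan and G.~Weiss. Exact FCFS matching rates for two infinite multitype sequences. \emph{Oper. Res.}, 60(2):475--489, 2012.
\bibitem{ALO} M.~Akbarpour, S.~Li, and S.~Oveis Gharan. Dynamic matching market design. arXiv:1402.3643.
\bibitem{AM} N.~Alon and V.~D. Milman. $\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators. \emph{J. Combin. Theory Ser. B}, 38, 1985.
\bibitem{ATW} M.~Arnaudon, A.~Thalmaier, and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. \emph{Bull. Sci. Math.}, 130, 2006.
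\bibitem{BK} F.~Barthe and B.~Klartag. Spectral gaps, symmetries and log-concave perturbations. \emph{Bull. Hellenic Math. Soc.}, 64, 2020.
\bibitem{CKW} R.~Caldentey, E.~H. Kaplan, and G.~Weiss. FCFS infinite bipartite matching of servers and customers. \emph{Adv. Appl. Probab.}, 41, 2009.
\bibitem{CD} C.~Comte and J.-P. Dorsman. Performance evaluation of stochastic bipartite matching models. arXiv:2201.03982; doi:10.1007/978-3-030-91825-5\_26.
\bibitem{CFM} D.~Cordero-Erausquin, M.~Fradelizi, and B.~Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. \emph{J. Funct. Anal.}, 214, 2004.
\bibitem{KZ} N.~Kakimura and D.~Zhu. Dynamic bipartite matching market with arrivals and departures. arXiv:2110.10824.
\bibitem{KLS} R.~Kannan, L.~Lov\'asz, and M.~Simonovits. Isoperimetric problems for convex bodies and a localization lemma. \emph{Discrete Comput. Geom.}, 13, 1995.
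\bibitem{K} B.~Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inveniendi Analytica}, 2023.
\bibitem{LV} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30, 2007.
\bibitem{LZ} T.~J. Lyons and W.~Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque}, 157--158, 1988.
\bibitem{MM} T.~Masanet and P.~Moyal. Perfect sampling of stochastic matching models with reneging. arXiv:2202.09341.
\bibitem{PTW} Y.~Peres, K.~Talwar, and U.~Wieder. Graphical balanced allocations and the $(1+\beta)$-choice process. \emph{Random Structures Algorithms}, 47, 2015.
\end{thebibliography}
\end{document}
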